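# Change Point Detection for Spherical Autoregressions Observed on Part of the Sphere

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Long records of planetary phenomena seldom cover the planet. Early meteorological archives, for instance, are concentrated in the northern hemisphere. It is therefore natural to ask whether a break in the dynamics of a global field can be seen from a region, and for how long the region must be watched.

Spherical functional autoregressions, or SPHAR($p$) processes, were introduced in [2]. Their penalized and minimax estimation is studied in [3, 4]. Building on work for vector autoregressions [5], Spoto, Caponera and Brutti [1] proposed a piecewise stationary version and an estimator of its change points. All these spherical methods start from the harmonic coefficients of the field, and so need the whole sphere. On a window $D\subset\mathbb S^2$ the coefficients cannot be computed, and the observed process is in general no longer autoregressive.

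Partial coverage is better understood for fields without dynamics. In cosmology it is known that unbiased recovery of the angular power spectrum requires pairs of points at all distances [6, 7]. The work closest to ours is by Marceca, Romero and Speckbacher [8], who obtain minimax rates for one spectral coefficient from one snapshot. For rough spectra they separate windows in which every distance is well represented from windows of diameter less than $\pi$, on which different spectra can give the same law. The hemisphere belongs to neither group.

This suggests that a small window cannot identify the autoregressive operators. We show that **every open window identifies them**, although no fixed number of time lags is enough. We then determine the cost. For segments of length $\Delta$ comparable with the length of the record, and autoregressive eigenvalues of order at most $\ell^{-\beta}$, the smallest detectable squared Hilbert–Schmidt jump has the following exact order.

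| Window | Smallest detectable jump |
|---|---|
| (I) connected, containing two antipodal points | $\Delta^{-(4\beta-4)/(4\beta-3)}$ |
| (II) a hemisphere | $\Delta^{-(2\beta-2)/(2\beta-1)}$ |
| (III) diameter less than $\pi$ | $(\log\log\Delta/\log\Delta)^{2\beta-2}$ |

These cases cover all spherical caps. A thin strip through both poles attains the rate of the whole sphere, a cap covering 49% of the sphere attains only a logarithmic rate, and the hemisphere has its own exponent. The first rate is the classical one of nonparametric testing [9] and serves as a benchmark. To our knowledge, the other two rates and the identifiability theorem are new.

Several tools are borrowed. Dividing by the autocorrelation of a taper comes from [6, 7], and applying spin derivatives to tapered harmonics comes from [10]. Cross products are a standard way to remove bias from two-sample statistics [11]. Trading spatial coverage for time lags is the theme of dynamical sampling [12].

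Section 2 describes the model, and Section 3 gives the estimator and the main theorems. Section 4 states the propositions behind them, and Section 5 discusses limitations. Auxiliary results are in Appendix A and proofs in Appendix B.

## 2 Model Specification and Assumptions

### 2.1 Model Components

A *regime* is a stationary field $T(x,t)=\sum_{\ell,m}a_{\ell,m}(t)Y_{\ell,m}(x)$ whose real harmonic coefficients are independent Gaussian autoregressions of order at most $p$:

$$a_{\ell,m}(t)=\sum_{j=1}^p\phi_{\ell;j}\,a_{\ell,m}(t-j)+a_{\ell,m;Z}(t),\qquad a_{\ell,m;Z}(t)\sim N(0,C_{\ell;Z}).$$

We require that $C_{\ell;Z}>0$, that $\sum_\ell(2\ell+1)C_{\ell;Z}<\infty$, and that $\boldsymbol\phi_\ell=(\phi_{\ell;j})_j\to0$. The zeros of $q_\ell(z)=z^p-\sum_j\phi_{\ell;j}z^{p-j}$ must lie in the open unit disc.

If $C_\ell(\tau)$ is the autocovariance of $a_{\ell,m}$, then

$$\mathbb E[T(x,t)T(y,t+\tau)]=\Gamma_\tau(\langle x,y\rangle),\qquad \Gamma_\tau=\sum_\ell\frac{2\ell+1}{4\pi}C_\ell(\tau)P_\ell .$$

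Tildes denote a second regime. The *jump* between two regimes is $\sum_\ell(2\ell+1)\|\boldsymbol\phi_\ell-\tilde{\boldsymbol\phi}_\ell\|_2^2$.

### 2.2 Change Point Model on a Window

As in [1], let $1=\eta_0<\dots<\eta_{K+1}=n+1$, and let $T$ agree on the segments $[\eta_k,\eta_{k+1})$ with $K+1$ independent regimes. We observe $T(x,t)$ only for $x\in D$ and $1\le t\le n$. The window $D$ is a nonempty open set of type (I), (II) or (III).

We write $\theta=\theta(x,y)$ for geodesic distance and $u=\pi-\theta$ for the distance from $x$ to $-y$.

### 2.3 Assumptions

**Condition 2.1 (Innovations).** $A^{-1}\le(1+\ell)^\alpha C_{\ell;Z}\le A$ for all $\ell$, where $\alpha>2$.

**Condition 2.2 (Causality).** The zeros of every $q_\ell$ have modulus at most $r$, where $0<r<1$.

**Condition 2.3 (Smoothness).** $|\phi_{\ell;j}|\le R(1+\ell)^{-\beta_j}$, where $\beta_j\ge\beta_1=\beta>1$. In case (III) we also assume $\beta_j\ge j\beta$.

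Condition 2.3 is the smoothness assumption of [2], and its second sentence is vacuous when $p=1$. The innovation spectra are unknown, need not be smooth in $\ell$, and may differ between segments.

Let $\mathcal P(n,\Delta,\kappa)$ be the class of models, with any $K\ge0$, in which:

- all regimes satisfy Conditions 2.1–2.3;
- all segments have length at least $\Delta\in\mathbb N$;
- all jumps between consecutive regimes are at least $\kappa$.

Constants $c,C,C_0,\dots$ depend only on $D,p,\alpha,A,r,R,\beta$. Throughout, $\kappa>0$ is smaller than such a constant, and

$$L=\kappa^{-1/(2\beta-2)}.$$

By Condition 2.3, there is $M_0=\lceil C_0L\rceil$ such that every jump of size at least $\kappa$ satisfies

$$\sum_{\ell<M_0}(2\ell+1)\|\boldsymbol\phi_\ell-\tilde{\boldsymbol\phi}_\ell\|_2^2\ge\kappa/2. \tag{2.1}$$

### 2.4 Spectral Densities and Stability

The spectral density of $a_{\ell,m}$ is $C_{\ell;Z}/(2\pi|q_\ell|^2)$, and $(1-r)^p\le|q_\ell|\le2^p$ on the unit circle. Hence the covariance operator $\Sigma$ of the *normalized coefficients* $(1+\ell)^{\alpha/2}a_{\ell,m}(t)$ satisfies, with or without change points,

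$$\mathfrak m I\preceq\Sigma\preceq\mathcal MI,\qquad \mathfrak m=A^{-1}4^{-p},\quad \mathcal M=A(1-r)^{-2p}. \tag{2.2}$$

Writing $q^*(z)=z^pq(1/z)$, we have

$$C_\ell(\tau)=\frac{C_{\ell;Z}}{2\pi i}\oint_{|z|=1}\frac{z^{\tau+p-1}}{q_\ell(z)q_\ell^*(z)}\,dz. \tag{2.3}$$

Let $\varrho_\ell$ be the largest modulus of a zero of $q_\ell$. Moving the contour to $|z|=\varrho_\ell/\sqrt r$ gives the first bound below, for $\tau\ge0$. The second is the elementary bound on the zeros of a monic polynomial.

$$|C_\ell(\tau)|\le C(p,r)\,C_{\ell;Z}\,(\varrho_\ell/\sqrt r)^\tau,\qquad \varrho_\ell\le2\max_j|\phi_{\ell;j}|^{1/j}. \tag{2.4}$$

## 3 Estimation and Main Results

The first theorem does not need Conditions 2.1–2.3.

**Theorem 3.1 (Identifiability).** *Let $D$ be any nonempty open set. Two regimes with the same law on $D\times\mathbb Z$ have the same autoregressive operators. If $\operatorname{diam}D<\pi$, then for every $n$ there are two regimes with different operators and the same law on $D\times\{1,\dots,n\}$.*

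*Proof.* Apply Proposition 4.1(a), and Proposition 4.4 with $\kappa$ small. ∎

For $b>0$, define the sample size

$$\mathcal N(b)=\begin{cases}b\sqrt L/\kappa&\text{in case (I)},\\ bL/\kappa&\text{in case (II)},\\ \exp(bL\log L)&\text{in case (III)}.\end{cases}$$

A *block* $B$ consists of $4N$ consecutive times. Its first and third quarters are denoted by $B_1$ and $B_3$.

**Definition 3.2 (Block test).** Let $B,\tilde B$ be disjoint blocks, and let $Q$ stand for a quarter.

In cases (I) and (II), take the kernels $V_\ell$ of Proposition 4.2 and form the vector

$$\hat\xi_Q=\Big(\frac1N\sum_{t\in Q}\iint_{D\times D}V_\ell(x,y)\,T(x,t)\,T(y,t+\tau)\,dx\,dy\Big)_{\ell<M_0,\ 0\le\tau\le p}.$$

With $c_1$ as in (B.5), reject if

$$\langle\hat\xi_{B_1}-\hat\xi_{\tilde B_1},\ \hat\xi_{B_3}-\hat\xi_{\tilde B_3}\rangle>c_1\kappa/2.$$

In case (III), fix a geodesic arc in $D$ of length $\rho>0$ starting at $x_0$. Label its points $y_z$ by $z=\langle x_0,y_z\rangle\in\mathcal I=[\cos\rho,1]$, and set

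$$\hat\Gamma_{\tau,Q}(z)=\frac1N\sum_{t\in Q}T(x_0,t)\,T(y_z,t+\tau).$$

With $C_1$ as in Proposition 4.1, reject if

$$\sum_{0\le\tau\le C_1L}\|\hat\Gamma_{\tau,B_1}-\hat\Gamma_{\tau,\tilde B_1}\|_{L^2(\mathcal I)}^2>\tfrac14e^{-2C_1L\log L}.$$

**Definition 3.3 (Voting estimator).** For $\varepsilon\in(0,1)$ and $n\ge N$, put $J=\lceil\log(n/(N\varepsilon))\rceil$ and $h=4NJ$. Split each interval $E_i=((i-1)h,ih]$, $1\le i\le n/h$, into $J$ blocks.

For each interior index $i$ and each $j\le J$, test the $j$th block of $E_{i-1}$ against the $j$th block of $E_{i+1}$. Flag $E_i$ if more than half of these tests reject. Let $\hat K$ be the number of maximal runs of flagged intervals, and let $\hat\eta_k$ be the first time in the $k$th run.

**Theorem 3.4 (Upper bound).** *There is a constant $b_1$ such that the following holds with $N=\lceil\mathcal N(b_1)\rceil$. If $\Delta\ge4h$, then under every model in $\mathcal P(n,\Delta,\kappa)$, with probability at least $1-\varepsilon$,*

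$$\hat K=K\qquad\text{and}\qquad\max_k|\hat\eta_k-\eta_k|<2h.$$

**Theorem 3.5 (Lower bound).** *Let $A\ge A_0(D,\alpha,\beta)$. There is a constant $b_0>0$ such that the following hold over $\mathcal P(n,\Delta,\kappa)$, with $N_0=\mathcal N(b_0)$.*

*(a) If $\Delta\le N_0$ and $n\ge2\Delta$, the two worst-case error probabilities of any test of $K=0$ against $K=1$ sum to at least $1/2$.*

*(b) In cases (II) and (III), let $n\ge20\Delta$ and $\Delta\le N_0\log(n/\Delta)$. For every estimator, some model with $K=2$ has $P(|\hat\eta_1-\eta_1|\ge\Delta/2)\ge1/2$.*

*(c) In cases (II) and (III), let $n\ge2\Delta+N_0$. For every estimator, some model with $K=1$ has $P(|\hat\eta_1-\eta_1|\ge\lfloor N_0\rfloor/2)\ge1/4$.*

These theorems rest on Propositions 4.3 and 4.4, and are proved in Sections B.4 and B.6.

**Remark 3.6.** Solving $\mathcal N(b)\asymp\Delta$ for $\kappa$ gives the table in Section 1. Moreover, $\log(n/N)=\log(n/\Delta)+\log(\Delta/N)$. So, for fixed $\varepsilon$, the requirement $\Delta\ge4h$ follows from $\Delta\ge C_\varepsilon N\log(en/\Delta)$. On a hemisphere, the spacing needed to recover multiple change points is therefore of exact order

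$$\kappa^{-(2\beta-1)/(2\beta-2)}\log(en/\Delta).$$

## 4 Theoretical Results

### 4.1 On the Information in a Window

High multipoles forget their past faster than low ones. At long lags the covariance is therefore close to a polynomial, and a polynomial is determined by its values on an interval.

**Proposition 4.1.** *Let $\mathcal I=[\cos\rho,1]$ with $0<\rho<\pi$.*

*(a) If two regimes satisfy $\Gamma_\tau=\tilde\Gamma_\tau$ on $\mathcal I$ for all $\tau$, then $\boldsymbol\phi_\ell=\tilde{\boldsymbol\phi}_\ell$ for all $\ell$.*

*(b) Assume Conditions 2.1–2.3 with $\beta_j\ge j\beta$. There is $C_1$, depending also on $\rho$, such that a jump of size at least $\kappa$ implies*

$$\max_{0\le\tau\le C_1L}\|\Gamma_\tau-\tilde\Gamma_\tau\|_{L^2(\mathcal I)}\ge e^{-C_1L\log L}.$$

In cases (I) and (II), lags up to $p$ suffice. The variance of a quadratic statistic with kernel $V$ is controlled by the norm

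$$\|V\|_\alpha^2=\sum_{\ell,m,\ell',m'}(1+\ell)^{-\alpha}(1+\ell')^{-\alpha}\,|\langle V,Y_{\ell,m}\otimes Y_{\ell',m'}\rangle|^2.$$

**Proposition 4.2.** *In cases (I) and (II) there are real kernels $V_\ell\in L^2(D\times D)$, depending only on $D$ and $\alpha$, such that for every regime*

$$\iint V_\ell(x,y)\,\Gamma_\tau(\langle x,y\rangle)\,dx\,dy=\sqrt{2\ell+1}\,(1+\ell)^\alpha C_\ell(\tau). \tag{4.1}$$

*The Gram matrix $(\langle V_\ell,V_{\ell'}\rangle_\alpha)_{\ell,\ell'<M}$ has Hilbert–Schmidt norm at most $C\sqrt M$ in case (I), and at most $CM$ in case (II).*

**Proposition 4.3.** *Let $N=\lceil\mathcal N(b_1)\rceil$ with $b_1$ large enough. Suppose that two disjoint blocks lie in the same segment, or one in each of two consecutive segments. Then the block test errs with probability at most $\varepsilon_0=e^{-4\mathcal M/\mathfrak m}$.*

### 4.2 On the Least Favourable Changes

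The hardest changes reverse the sign of a kernel that links each point to a small neighbourhood of its antipode.

**Proposition 4.4.** *In cases (II) and (III), let $A\ge A_0$. There are two regimes of order one, with coefficients $\phi_\ell$ and $-\phi_\ell$ and a common innovation spectrum, which satisfy Conditions 2.1–2.3, have jump at least $\kappa$, and have the following property.*

*For $\sigma\in\{\pm1\}^n$, let $P_\sigma$ be the law of the data when the segments are the runs of $\sigma$ and the coefficients at time $t$ are $\sigma_t\phi_\ell$. If $\sigma,\tilde\sigma$ each change sign at most twice and differ at $d$ times, then*

$$\mathrm{KL}(P_\sigma,P_{\tilde\sigma})\le d/\mathcal N(b)+C\kappa \tag{4.2}$$

*for a constant $b>0$. In case (III), the two regimes also have the same law on $D\times\{1,\dots,\lfloor cL\rfloor\}$.*

## 5 Conclusions

Any open region determines the dynamics of a spherical autoregression. For the windows considered here, the rate at which a break can be detected depends on how the region meets its antipodal image, and area affects only the constants. These are worst-case rates, and excluding long-range kernels may improve them.

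Some questions remain open.

- In case (III), the detectable jump is determined up to a constant factor, but the constants in the exponent of $\mathcal N$ are not matched.
- If $p\ge2$ and one assumes only $\beta_j\ge\beta$ in case (III), Section B.1 applies with $M\asymp L^p$ and gives the sample size $\exp(CL^p\log L)$. The rate is still logarithmic, but its exponent is not determined.
- We do not claim that the logarithm in the localization error is necessary, nor the one in the spacing for case (I).
- The estimator uses the constants of the class, and we have not studied it numerically.

## Appendix A. Auxiliary Results

### A.1 Separation at Long Lags

**Lemma A.1.** *Fix $\ell$, and suppose that $\|\boldsymbol\phi_\ell-\tilde{\boldsymbol\phi}_\ell\|_2\ge4p^22^p\delta$ with $0<\delta\le1$. For every integer $\tau_0\ge0$,*

$$\max_{\tau_0\le\tau<\tau_0+2p}|C_\ell(\tau)-\tilde C_\ell(\tau)|\ge c(p)\min(C_{\ell;Z},\tilde C_{\ell;Z})\,\delta^{\tau_0+3p}.$$

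*Proof.* Write $q=q_\ell$ and $\tilde q=\tilde q_\ell$. Consider their $2p$ zeros together with the origin, and link two of these points if their distance is at most $2\delta$. Each connected cluster has diameter at most $4p\delta$.

Suppose every cluster held equally many zeros of $q$ and of $\tilde q$. Replacing the zeros one at a time would then give $\|\boldsymbol\phi_\ell-\tilde{\boldsymbol\phi}_\ell\|_1\le p\cdot4p\delta\cdot2^{p-1}$, a contradiction. Since the degrees are equal, at least two clusters are unbalanced. Choose one that does not contain the origin.

Factor $q=q_1q_2$ and $\tilde q=\tilde q_1\tilde q_2$, where the monic factors $q_1,\tilde q_1$ carry the zeros in this cluster. By symmetry we may assume that $e=\deg q_1-\deg\tilde q_1\ge1$.

Let $U$ be the union of the closed discs of radius $\delta$ about the zeros of $q_1$. The function

$$F(z)=\frac{z^{e-1}q^*(z)}{z^{\tau_0+p-1}\,\tilde q_2(z)}$$

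is holomorphic near $U$ and bounded on $U$ by $C\delta^{-\tau_0-2p}$. Let $f$ be its Hermite interpolant at the zeros of $q_1$. Cauchy's formula on $\partial U$ bounds the divided differences of $F$, and hence the coefficients of $f$, by $C\delta^{-\tau_0-3p}$.

The polynomial $g=\tilde q\,q_2f=\sum_jg_jz^j$ has degree less than $2p$, and its coefficients obey a bound of the same form. By (2.3), $\sum_jg_j\tilde C_\ell(\tau_0+j)=0$, because the integrand has no pole in the disc. Similarly,

$$\sum_jg_jC_\ell(\tau_0+j)=\frac{C_{\ell;Z}}{2\pi i}\oint\frac{z^{\tau_0+p-1}\tilde q_1\tilde q_2f}{q_1q^*}\,dz=\frac{C_{\ell;Z}}{2\pi i}\oint\frac{z^{e-1}\tilde q_1}{q_1}\,dz=C_{\ell;Z}.$$

The middle equality holds because replacing $f$ by $F$ preserves the residues at the zeros of $q_1$. Subtracting the two identities proves the lemma. ∎

### A.2 Gaussian and Matrix Inequalities

Consider centred Gaussian families whose covariance operators $\Sigma,\tilde\Sigma$ lie between $aI$ and $a'I$, where $a>0$.

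**(G1)** Their Kullback–Leibler divergence is at most $C(a,a')\|\Sigma-\tilde\Sigma\|_{\rm HS}^2$. In finite dimension it equals $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\tilde\Sigma^{-1/2}\Sigma\tilde\Sigma^{-1/2}$. The general case follows by taking increasing limits.

**(G2)** A quadratic form with matrix $H$ has variance at most $2a'^2\|H\|_{\rm HS}^2$.

**(G3)** Let $X_1,\dots,X_J$ be centred and jointly Gaussian, with covariance at most $\lambda$ times its block diagonal part. Then, for measurable $f_j$ with values in $[0,1]$,

$$\mathbb E\prod_jf_j(X_j)\le\prod_j\big(\mathbb Ef_j(X_j)^\lambda\big)^{1/\lambda}.$$

For finite-dimensional vectors this is [13, Theorem 1]. Martingale convergence extends it to countably many coordinates.

We also use two facts about positive semidefinite matrices. First, the Hilbert–Schmidt norm is monotone for $\preceq$. Second, if $G$ has diagonal blocks $G_{jj}$, then

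$$\|G\|_{\rm HS}\le\sum_j\|G_{jj}\|_{\rm HS}. \tag{A.1}$$

Indeed, writing $G=X^*X$ with column blocks $X_j$ gives $\|G\|_{\rm HS}=\|\sum_jX_jX_j^*\|_{\rm HS}$.

### A.3 Spin Harmonics

The following facts are standard; see [14, Chapters 3 and 12]. The spin raising and lowering operators $\eth,\bar\eth$ are components of the covariant derivative. They obey the Leibniz rule, and $\eth^*=-\bar\eth$.

For $0\le a\le\ell$, put $\lambda_{\ell a}=\sqrt{(\ell+a)!/(\ell-a)!}$. Then $\lambda_{\ell a}\le(1+\ell)^a$, and the two sides are comparable for fixed $a$. For each $a$, the functions ${}_aY_{\ell,m}=\lambda_{\ell a}^{-1}\eth^aY_{\ell,m}$ are orthonormal. Moreover,

$$\bar\eth\,{}_aY_{\ell,m}=-\frac{\lambda_{\ell a}}{\lambda_{\ell,a-1}}\,{}_{a-1}Y_{\ell,m}\quad(a\ge1),\qquad \eth^aY_{\ell,m}=0\quad(a>\ell).$$

The addition theorem reads

$$\Pi_\ell^{ab}(x,y):=\sum_m{}_aY_{\ell,m}(x)\,\overline{{}_bY_{\ell,m}(y)}=\frac{2\ell+1}{4\pi}\,e_{ab}(x,y)\,d^\ell_{ab}(\theta).$$

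Here $d^\ell_{ab}$ is Wigner's function, and $e_{ab}$ has modulus one and does not depend on $\ell$.

For fixed $a,b$, the functions $\psi_\ell^{ab}=\sqrt{(\ell+\frac12)\sin\theta}\;d^\ell_{ab}$ are orthonormal in $L^2(0,\pi)$. Up to sign, they are the normalized Jacobi functions with parameters $(|a-b|,a+b)$. Thus [15, Theorem 7.32.2] gives

$$|\psi_\ell^{ab}(\theta)|\le C(a,b)\min\{1,((1+\ell)u)^{a+b+1/2}\}. \tag{A.2}$$

## Appendix B. Proofs

### B.1 Proof of Proposition 4.1

A polynomial $P$ of degree less than $M$ satisfies

$$\sup_{[-1,1]}|P|\le C_\rho^M\|P\|_{L^2(\mathcal I)}.$$

To see this, expand $P$ in the Legendre polynomials of $\mathcal I$ and use $|P_j(x)|\le(2|x|)^j$ for $|x|\ge1$.

Since $\varrho_\ell\to0$, any two regimes satisfy Condition 2.2 for some $r$. In part (a), constants may depend on the two regimes.

Suppose that Lemma A.1 applies at $\ell_0$ with some $\delta$. Choose $M>\ell_0$ such that $\varrho_\ell,\tilde\varrho_\ell\le\sqrt r\,\delta/2$ for all $\ell\ge M$. Given $\tau_0$, take a lag $\tau\in[\tau_0,\tau_0+2p)$ supplied by the lemma.

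By (2.4), the multipoles $\ell\ge M$ contribute at most $C(\delta/2)^{\tau_0}$ to $\Gamma_\tau-\tilde\Gamma_\tau$, uniformly on $[-1,1]$. The other multipoles form a polynomial $P$ with $|C_{\ell_0}(\tau)-\tilde C_{\ell_0}(\tau)|\le4\pi\sup|P|$. Therefore

$$\|\Gamma_\tau-\tilde\Gamma_\tau\|_{L^2(\mathcal I)}\ge\delta^{\tau_0}\Big(c\,C_\rho^{-M}\min(C_{\ell_0;Z},\tilde C_{\ell_0;Z})\,\delta^{3p}-C2^{-\tau_0}\Big). \tag{B.1}$$

The right side is positive for large $\tau_0$, which proves (a).

For (b), inequality (2.1) gives $\ell_0<M_0$ with $\|\boldsymbol\phi_{\ell_0}-\tilde{\boldsymbol\phi}_{\ell_0}\|_2\ge\sqrt{\kappa/2}/M_0$. So we may take $\delta=cL^{-\beta}$. By (2.4), $\varrho_\ell,\tilde\varrho_\ell\le C(1+\ell)^{-\beta}$, so we may take $M=\lceil CL\rceil$.

The first term in the bracket of (B.1) is then at least $e^{-CL}$. For $\tau_0=\lceil C'L\rceil$ with $C'$ large, it is at least twice the second term. Finally, $\delta^{\tau_0}\ge e^{-CL\log L}$. ∎

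### B.2 Proof of Proposition 4.2

Fix an integer $s\ge\alpha/2$.

**Step 1: the weight.** For a taper $\chi\ge0$ vanishing outside $D$, define

$$W(x,y)=\int_{SO(3)}\chi(gx)\chi(gy)\,dg,\qquad\omega(x,y)=\frac{\chi(x)\chi(y)}{W(x,y)},$$

where $dg$ is the Haar probability measure. If $W>0$ almost everywhere, averaging over rotations gives, for bounded $f$,

$$\iint\omega\,f(\theta)\,dx\,dy=\iint_{\mathbb S^2\times\mathbb S^2}f(\theta)\,dx\,dy. \tag{B.2}$$

In case (I), choose $\chi\in C_c^\infty(D)$ positive along a path joining two antipodal points. The path realizes every distance, so $W>0$ everywhere and $\omega$ is smooth.

In case (II), take $D=\{x_3>0\}$ and $\chi=(x_3)_+^{2s+1}$. Then $W$ is an arc-cosine kernel [16]. Projecting the uniformly distributed pole onto the plane of $x$ and $y$ gives

$$W=c\int_0^u\big(\sin t\,\sin(u-t)\big)^{2s+1}dt=u^{4s+3}W_0(u),$$

with $W_0$ smooth and positive on $[0,\pi]$. The same calculation for the indicator of $D$ gives

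$$\iint_{D\times D}f(\theta)\,dx\,dy=4\pi\int_0^\pi f(\theta)\,u\sin\theta\,d\theta. \tag{B.3}$$

For $x,y\in D$ we have $x_3+y_3\le|x+y|\le u$. Hence the $j$th derivatives of $\chi$ at $x$ and at $y$ are $O(u^{2s+1-j})$. For $u\le1$ we also have $|\nabla^ju|\le Cu^{1-j}$. For $u\ge1$, the function $W$ is $C^{2s}$ and bounded below. It follows that

$$|\nabla^j\omega|\le Cu^{-1-j}\,\mathbf 1_{D\times D},\qquad0\le j\le2s. \tag{B.4}$$

**Step 2: the kernels.** For $\ell<s$, put $H_\ell=\omega\Pi_\ell^{00}$. For $\ell\ge s$, put

$$H_\ell=\lambda_{\ell s}^{-2}\,\bar\eth_x^s\eth_y^s\big(\omega\Pi_\ell^{ss}\big)=\sum_{a,b=0}^s\binom sa\binom sb\frac{(-1)^{a+b}}{\lambda_{\ell a}\lambda_{\ell b}}\,(\bar\eth_x^a\eth_y^b\omega)\,\Pi_\ell^{ab}.$$

In case (II), $\Pi_\ell^{ab}$ vanishes to order $a+b$ at $u=0$. For fixed $\ell$, every term is therefore $O(u^{-1})\mathbf 1_{D\times D}$, which is square integrable by (B.3).

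The identity also holds in the sense of distributions. To see this, multiply $\omega$ by a smooth cutoff that removes $\{u\le\epsilon\}$ and equals one on $\{u\ge2\epsilon\}$. This preserves (B.4) uniformly in $\epsilon$, so dominated convergence applies.

Integration by parts and (B.2) give, for $\ell,\ell'\ge s$,

$$\iint\overline{H_\ell}\,\Pi_{\ell'}^{00}=\frac{\lambda_{\ell's}^2}{\lambda_{\ell s}^2}\iint\omega\,\overline{\Pi_\ell^{ss}}\,\Pi_{\ell'}^{ss}=(2\ell+1)\mathbf 1_{\ell=\ell'}.$$

The left side vanishes for $\ell'<s\le\ell$. For $\ell<s$, it equals $(2\ell+1)\mathbf 1_{\ell=\ell'}$ directly by (B.2). Thus (4.1) holds with

$$V_\ell=(1+\ell)^\alpha(2\ell+1)^{-1/2}\operatorname{Re}H_\ell.$$

**Step 3: one dyadic band.** Consider the multipoles $\Lambda\le\ell<2\Lambda$, where $\Lambda\ge s$. For real $c_\ell$, put

$$H=\sum_\ell c_\ell\Big(\frac{1+\ell}\Lambda\Big)^\alpha\frac{H_\ell}{\sqrt{2\ell+1}}.$$

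Apply $t^{-\alpha}\le1+t^{-2s}$ with $t=(1+\ell)(1+\ell')/\Lambda^2$ to each term in the definition of $\|\cdot\|_\alpha$. This gives

$$\Big\|\sum_\ell c_\ell V_\ell\Big\|_\alpha^2\le\Lambda^{2\alpha}\|H\|_\alpha^2\le\|H\|_0^2+\Lambda^{4s}\|H\|_{2s}^2.$$

We bound the first term using the expanded formula for $H_\ell$. For the second we use the unexpanded formula together with $\|\bar\eth_x^s\eth_y^sF\|_{2s}\le\|F\|_{L^2}$, which follows from integration by parts and Bessel's inequality.

In case (II), (B.3) and (B.4) now bound $\|\sum_\ell c_\ell V_\ell\|_\alpha^2$ by a sum of $(s+1)^2+1$ quadratic forms of the type

$$\int_0^\pi\Big|\sum_\ell c_\ell\mu_\ell\,\psi_\ell^{ab}(\theta)\Big|^2(\Lambda u)^{-2j}\,\frac{d\theta}u,\qquad|\mu_\ell|\le C,\quad0\le j\le a+b.$$

Split each integral at $u=1/\Lambda$.

- On $u\le1/\Lambda$, (A.2) shows that the matrix of the form has trace at most $C\sum_\ell\int_0^{1/\Lambda}\Lambda\,du\le C\Lambda$.
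- On $u>1/\Lambda$, Bessel's inequality in each row bounds its squared Hilbert–Schmidt norm by $C\sum_\ell\int_{1/\Lambda}^\pi(\psi_\ell^{ab})^2u^{-2}\,du\le C\Lambda^2$.

So the Gram matrix of the band has Hilbert–Schmidt norm at most $C\Lambda$.

In case (I), the weight in each integral is bounded. By orthonormality the Gram matrix is at most $CI$, and its Hilbert–Schmidt norm is at most $C\sqrt\Lambda$.

The multipoles $\ell<s$ contribute a constant. Summing over $\Lambda=s,2s,4s,\dots$ with (A.1) finishes the proof. ∎

### B.3 Proof of Proposition 4.3

**Cases (I) and (II).** Let $\mu=\mathbb E(\hat\xi_{B_1}-\hat\xi_{\tilde B_1})$. It vanishes if the blocks lie in the same segment.

Otherwise, consider the Yule–Walker equations of the two regimes. Their matrices have eigenvalues at least $\mathfrak m(1+\ell)^{-\alpha}$, and their solutions are bounded. Subtracting them gives

$$\|\boldsymbol\phi_\ell-\tilde{\boldsymbol\phi}_\ell\|_2^2\le C(1+\ell)^{2\alpha}\sum_{\tau=0}^p|C_\ell(\tau)-\tilde C_\ell(\tau)|^2.$$

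By (2.1) and (4.1), there is a constant $c_1>0$ such that

$$\|\mu\|_2^2\ge c_1\kappa. \tag{B.5}$$

For fixed $\tau$, a combination $\sum_\ell c_\ell(\hat\xi_Q)_{\ell,\tau}$ is a quadratic form in the normalized coefficients. Its matrix has squared Hilbert–Schmidt norm $\|\sum_\ell c_\ell V_\ell\|_\alpha^2/N$. By (G2), Proposition 4.2 and (A.1), the covariance matrix $\Xi$ of $\hat\xi_{B_1}-\hat\xi_{\tilde B_1}$ satisfies

$$\|\Xi\|_{\rm HS}\le C\kappa/b_1.$$

Suppose first that the four stretches of data used by the test are independent. The statistic then has mean $\|\mu\|_2^2$ and variance

$$\operatorname{tr}\Xi^2+2\langle\mu,\Xi\mu\rangle\le\|\Xi\|_{\rm HS}^2+2\|\mu\|_2^2\,\|\Xi\|_{\rm HS}.$$

Chebyshev's inequality bounds either error probability by $C/b_1$.

The actual stretches are at least $N-p\ge N/2$ apart. By (2.4), $\varrho_\ell^{2p}\le C(1+\ell)^{-2\beta}$, and also $\varrho_\ell/\sqrt r\le\sqrt r$. So (G1) bounds the divergence between their joint law and the product of their laws by

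$$CN\sum_{\tau\ge N/2}\sum_\ell(2\ell+1)(\varrho_\ell/\sqrt r)^{2\tau}\le CNr^{N/2}.$$

By Pinsker's inequality, the error probability is at most $\varepsilon_0$ when $b_1$ is large.

**Case (III).** For large $b_1$ we have $C_1L\le N$, so each estimate uses only data from its own block. Isserlis' formula and (2.4) give $\operatorname{Var}\hat\Gamma_{\tau,Q}(z)\le C/N$.

By Proposition 4.1(b), the test is correct unless the total squared error of the estimated differences is at least $\frac14e^{-2C_1L\log L}$. Markov's inequality bounds the probability of this by $CLe^{2C_1L\log L}/N$, which is at most $\varepsilon_0$ for large $b_1$. ∎

### B.4 Proof of Theorem 3.4

Suppose that $E_{i-1}$ and $E_{i+1}$ lie in the same segment, or one in each of two consecutive segments. The $J$ tests use disjoint sets of times, so by (2.2) we may apply (G3) with $\lambda=\mathcal M/\mathfrak m$. A wrong vote requires at least $J/2$ errors, and hence has probability at most

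$$2^J\varepsilon_0^{J/(2\lambda)}=(2e^{-2})^J\le e^{-J}.$$

There are at most $n/N$ such votes. All of them are therefore correct with probability at least $1-\varepsilon$. We work on this event.

Let $\eta_k\in E_{i_k}$. Since $\Delta\ge4h$, the two neighbours of $E_{i_k}$ lie in the segments adjacent to $\eta_k$, so $E_{i_k}$ is flagged. An interval $E_i$ with $|i-i_k|\ge2$ for all $k$ is not flagged.

Finally, $i_{k+1}-i_k\ge4$. Each change point thus produces exactly one run, which starts at $E_{i_k-1}$ or $E_{i_k}$. ∎

### B.5 Proof of Proposition 4.4

**Step 1: kernels of finite range.** Identify a bounded sequence with the isotropic operator having those eigenvalues. Say that it has *range* $\rho$ if it enlarges supports by at most the distance $\rho$.

Ranges add under products. The sequence $P_\ell(\cos\rho)$ averages over circles of radius $\rho$, so it has range $\rho$. The sequence $(-1)^\ell$ is composition with the antipodal map.

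Fix an integer $\nu>\max(\alpha,\beta)$. For $0<\rho\le1$, let $w_\ell(\rho)=P_\ell(\cos\rho)^{2\nu}\in[0,1]$, which has range $2\nu\rho$. We use Bernstein's bound $|P_\ell(\cos\rho)|\le(\ell\sin\rho)^{-1/2}$ [15, Theorem 7.3.3] and the bound $P_\ell(\cos\rho)\ge1-\ell(\ell+1)\rho^2/4$. They give

$$w_\ell(\rho)\le C\big(1+(1+\ell)\rho\big)^{-\nu},\qquad w_\ell(\rho)\ge4^{-\nu}\ \text{ if }(1+\ell)\rho\le1. \tag{B.6}$$

**Step 2: the regimes.** Let $M$ be a large integer. We choose stationary variances $C_\ell$ and numbers $0\le G_\ell\le C_\ell$.

In case (II), take

$$C_\ell=(1+\ell)^{-\alpha},\qquad G_\ell=g_\ell^2,\qquad g_\ell=cM^{-\alpha/2}P_\ell(\cos(1/M))^\nu.$$

By (B.6), $G_\ell\le C_\ell$ when $c$ is small.

In case (III), put $\gamma=\pi-\operatorname{diam}D$ and take

$$C_\ell=G_\ell=\sum_{j\ge0}2^{-j\alpha}\,w_\ell\big(2^{-j}\gamma/(4\nu)\big).$$

This sequence has range $\gamma/2$. Splitting the sum where $2^j\asymp1+\ell$ and using (B.6) shows that $C_\ell\asymp(1+\ell)^{-\alpha}$.

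In both cases, set

$$\delta=c_2M^{-\beta},\quad v_\ell=\delta(-1)^\ell w_\ell(1/M),\quad\phi_\ell=v_\ell G_\ell/C_\ell,\quad C_{\ell;Z}=C_\ell(1-\phi_\ell^2).$$

By (B.6), Conditions 2.1–2.3 hold when $c_2$ is small and $M,A_0$ are large. Also $|\phi_\ell|\ge c\delta$ for $M/2\le\ell<M$, so the jump is at least $cM^{2-2\beta}$.

Taking $M=\lfloor c_3L\rfloor$ with $c_3$ small makes the jump at least $\kappa$. At the same time,

$$\sum_\ell(2\ell+1)v_\ell^2\le C\delta^2M^2\le C\kappa. \tag{B.7}$$

**Step 3: the covariances.** Under $\sigma$, the vector $(a_{\ell,m}(t))_{t\le n}$ has covariance $C_\ell I+G_\ell S_\ell^\sigma$. Here

$$S_\ell^\sigma(t,t')=\sigma_t^\tau\,v_\ell\,\phi_\ell^{\tau-1},\qquad\tau=|t-t'|,$$

if $t\ne t'$ lie in the same segment, and all other entries are zero.

Let $S^\sigma$ be the resulting operator on $L^2(\mathbb S^2)^n$. Its entries at lag $\tau$ are at most $|v_\ell|\delta^{\tau-1}$ in modulus. Hence $\|S^\sigma\|\le2\delta/(1-\delta)\le1/2$, and this remains true if some lags are deleted.

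The entries of $S^\sigma-S^{\tilde\sigma}$ are of two kinds.

- At most $8\tau$ ordered pairs $(t,t')$ at lag $\tau$ straddle a change of $\sigma$ or $\tilde\sigma$. By (B.7), all such pairs together contribute at most $C\kappa$ to the squared Hilbert–Schmidt norm.
- Any other pair contributes only if $\tau$ is odd and $\sigma_t\ne\tilde\sigma_t$. There are at most $2d$ such pairs at each lag, and their entries are $\pm2v_\ell\phi_\ell^{\tau-1}$.

**Step 4: case (III).** Let $\tau_0=\lfloor\gamma M/(8\nu)\rfloor$. For odd $\tau\le\tau_0$, the sequence $C_\ell\phi_\ell^\tau$ is $(-1)^\ell$ times a sequence of range $3\gamma/4$. Its kernel therefore vanishes on $D\times D$, where $u\ge\gamma$. The two regimes agree at even lags, so the last assertion of the proposition follows.

Deleting the odd lags $\tau\le\tau_0$ from $S^\sigma$ and $S^{\tilde\sigma}$ gives two Gaussian fields on the whole sphere whose laws on $D$ are unchanged. Divide their coefficients by $\sqrt{C_\ell}$ and apply (G1). Since restriction to $D$ cannot increase divergence,

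$$\mathrm{KL}(P_\sigma,P_{\tilde\sigma})\le Cd\kappa\delta^{2\tau_0}+C\kappa\le d\,e^{-bL\log L}+C\kappa.$$

**Step 5: case (II).** In law, $T=gX+U$. Here $X$ is a generalized Gaussian field with covariance $I+S^\sigma$. The field $U$ is independent of $X$, is white in time, and has spectrum $C_\ell-G_\ell$, which does not depend on $\sigma$.

Since $g$ has range $\nu/M$, the data are a function of $U$ and of the restriction of $X$ to the $\nu/M$-neighbourhood $D'$ of $D$. By (G1),

$$\mathrm{KL}(P_\sigma,P_{\tilde\sigma})\le C\|\mathbf 1_{D'}(S^\sigma-S^{\tilde\sigma})\mathbf 1_{D'}\|_{\rm HS}^2.$$

The kernel $v(x,y)$ vanishes unless $u\le2\nu/M$. For $x,y\in D'$, this confines $x$ to within $3\nu/M$ of the equator. Also $\int v(x,y)^2dy\le C\kappa$ for every $x$, by (B.7). Hence

$$\|\mathbf 1_{D'}v\mathbf 1_{D'}\|_{\rm HS}^2\le C\kappa/M.$$

Among the pairs of the second kind, lag one thus contributes at most $Cd\kappa/M$. The lags $\tau\ge3$ contribute at most $Cd\kappa\delta^4\le Cd\kappa/M$. This proves (4.2). ∎

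### B.6 Proof of Theorem 3.5

**Cases (II) and (III).** Take $b_0=b/20$, so that $N_0\le\mathcal N(b)/20$ for small $\kappa$.

For (a), compare $\sigma\equiv1$ with the sequence that is negative exactly at the first $\Delta$ times. For (c), compare the sequences that are negative exactly at the first $\Delta$ times and at the first $\Delta+\lfloor N_0\rfloor$ times. In both comparisons, (4.2) and Pinsker's inequality bound the total variation distance by $1/2$. This gives the two claims.

For (b), use the sequences that are negative exactly on $(j\Delta,(j+1)\Delta]$, for $1\le j\le J_0=\lfloor n/\Delta\rfloor-2$. An estimator with error less than $\Delta/2$ identifies $j$. We have $J_0\ge18$ and $\log J_0\ge0.9\log(n/\Delta)$. By (4.2) and Fano's inequality, the average probability of identifying $j$ is at most

$$\frac{0.1\log(n/\Delta)+C\kappa+\log2}{\log J_0}<\frac12.$$

**Case (I).** We use Ingster's mixture argument [9] and reveal the whole sphere. Under the null hypothesis, the field is white in time with spectrum $(1+\ell)^{-\alpha}$.

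Put $M=\lfloor cL\rfloor$ and $\delta=\sqrt\kappa/M$. Under the alternative, the first $\Delta$ times form a segment with the same stationary variances, with $\phi_\ell=\delta\epsilon_\ell$ for $\ell<M$, and with $\phi_\ell=0$ for $\ell\ge M$. The $\epsilon_\ell$ are independent uniform signs. The jump equals $\kappa$, and the conditions hold when $c$ is small.

Let $S(\phi)$ be the $\Delta\times\Delta$ matrix with entries $\phi^{|t-t'|}\mathbf 1_{t\ne t'}$. By Gaussian integration, the null expectation of the product of the likelihood ratios for $\epsilon$ and $\tilde\epsilon$ is

$$\prod_{\ell<M}\det\big(I-S(\delta\epsilon_\ell)S(\delta\tilde\epsilon_\ell)\big)^{-(2\ell+1)/2}.$$

Since $\|S(\pm\delta)\|=O(\delta)$,

$$-\log\det\big(I-S(\delta\epsilon_\ell)S(\delta\tilde\epsilon_\ell)\big)=2(\Delta-1)\delta^2\epsilon_\ell\tilde\epsilon_\ell+O(\Delta\delta^4).$$

Averaging over the signs, the $\chi^2$ divergence of the mixture from the null satisfies

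$$1+\chi^2\le e^{C\Delta M^2\delta^4}\prod_{\ell<M}\cosh\big((2\ell+1)\Delta\delta^2\big)\le\exp(C\Delta^2\kappa^2/M).$$

If $\Delta\le b_0\sqrt L/\kappa$ with $b_0$ small, then $\chi^2\le1$. The total variation distance is then at most $1/2$, which proves (a). ∎
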